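# STOCHASTIC QUASI-SUBGRADIENT METHODS WITH LIFTED BREGMAN PROJECTION: OPTIMAL SUBLINEAR RATES FOR QUASI-CONVEX FEASIBILITY UNDER HÖLDER ERROR BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stochastic quasi-convex feasibility problem in $\mathbb R^n$ when the constraint functions are Hölder continuous of order $\beta\in(0,1]$, with known constants, and a Hölder-type error bound of order $p$ holds. For $2p>\beta$, the rate obtained by Hu, Li, Yang and Yu is $O(k^{-\beta/(2(2p-\beta))})$. We propose a quasi-subgradient method with a lifted Bregman projection whose iterates converge to a solution, in $L^{2p}$, at the rate
$$O\Big(\big(\min\{n,k\}^{1-\beta/2}/k\big)^{1/(2p-\beta)}\Big).$$
In fixed dimension, this multiplies the exponent by $2/\beta\ge2$. For the Euclidean kernel and error bound constants above an explicit threshold, we show that no method using $k$ sampled constraints does better, up to a factor depending only on $p$ and $\beta$. The method needs neither $p$ nor the error bound constant, and it converges linearly when $2p=\beta$. Without an error bound it still converges with probability 1, provided that sampling can detect every infeasible point and some solution is interior to the domain of the kernel. The price is a convex subproblem with matrix variables at each iteration that finds a violated constraint.

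**Keywords.** Bregman distance; Inscribed ellipsoid; Minimax rate; Quasi-convex programming; Stochastic feasibility problem.

## 1. INTRODUCTION

Let $C,V\subseteq\mathbb R^n$ be closed convex sets, and let $\{f_i:i\in I\}$ be a possibly infinite family of continuous quasi-convex functions. The *stochastic quasi-convex feasibility problem* (SQFP) asks for a point $x$ with
$$x\in C\cap V\quad\text{and}\quad f_i(x)\le0\ \text{ for all } i\in I,\tag{1.1}$$
when the constraints can be reached only by random sampling. We write $S$ for its solution set.

For convex constraints, random subgradient steps were analyzed by Polyak [16] and Nedić [14], and under Hölderian growth by Renegar and Zhou [17]. Kostic and Salzo [10] proved almost sure convergence of exact random Bregman projections without an error bound. Yang et al. [21] recently derived rates for a broad class of monotone randomized methods, including random projections, under general error bounds.

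For quasi-convex constraints, finite systems were treated in [3, 6], and infinite systems in [11] with the Euclidean projection. The closest work to ours is that of Hu, Li, Yang and Yu [7], who used a Bregman projection. They assume Hölder continuity of order $\beta$ and a Hölder-type error bound of order $p\ge\frac12$. They prove convergence with probability 1, a linear rate if $2p=\beta$, and
$$\mathbb E\,\mathrm{dist}(x_k,S)=O\big(k^{-\frac{\beta}{2(2p-\beta)}}\big)\quad\text{if }2p>\beta\tag{1.2}$$
[7, Theorems 4.2 and 4.3]. The Hölderian rates in [21] have the same exponent. For the method of [7], this exponent cannot be improved even in the plane (Proposition 4.1).

The main contribution of this paper is a method that, under Hölder continuity on $\mathbb R^n$ and the same error bound, improves (1.2) to
$$\big(\mathbb E\|x_k-x^*\|^{2p}\big)^{\frac1{2p}}=O\Big(\Big(\frac{\min\{n,k\}^{1-\beta/2}}{k}\Big)^{\frac1{2p-\beta}}\Big),\tag{1.3}$$
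where $x^*\in S$ is the limit of the iterates (Theorem 4.2). For the Euclidean kernel and error bound constants above a threshold, Theorem 4.3 gives a matching lower bound for all methods. In that setting (1.2) is the best possible rate while $k\le n$, and (1.3) is the best possible rate for all $k$ and $n$.

As in [7], an iteration evaluates a bounded number of sampled functions at one point. Our optimality statements count these iterations. They do not count arithmetic operations, which are more numerous than in [7]. Theorem 4.1 also removes the error bound from the global convergence statement for our method, when sampling detects infeasibility and some solution is interior to $C$.

The method stores quasi-subgradient cuts and groups them by depth. It fits one ellipsoid inside the cuts of each group and requires all these ellipsoids to share a center, which becomes the next iterate. Several ingredients come from earlier work:

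- Inscribed ellipsoids go back to Tarasov, Khachiyan and Erlikh [20]. The classical ellipsoid method was applied to sampled constraints in [8].
- Potentials at several scales are used in online learning [12, 19].
- Restarts under growth conditions and universal restart schedules go back to [15] and [13].

Our key estimate bounds the sum of the $\beta$-th powers of the cut depths by $O(n^{1-\beta/2})$. For $\beta=1$ it has the same order as the regret bound of Gupta et al. [5] for the cutting-plane game; see also [2, 19]. Their method does not observe the depths but needs a known radius. Our estimate uses the depths, covers every $\beta\in(0,1]$, needs no radius, and comes with a Fejér-type inequality in the Bregman distance.

Section 2 collects preliminary facts. Section 3 describes the method. Section 4 contains the convergence theorems and the lower bounds.

## 2. NOTATIONS AND PRELIMINARY RESULTS

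We write $\mathbb B(x,r)$ for a closed Euclidean ball, $\mathbb S$ for the unit sphere, and $a^+:=\max\{a,0\}$. The identity matrix is $\mathrm{Id}$, the Frobenius norm is $\|\cdot\|_F$, and $P\succ0$ means that $P$ is symmetric positive definite.

### 2.1. Quasi-subdifferential

A function $f:\mathbb R^n\to\mathbb R$ is quasi-convex if its sublevel sets are convex. Its quasi-subdifferential is
$$\partial^Qf(x):=\{g:\langle g,y-x\rangle\le0\text{ whenever }f(y)<f(x)\}.$$
If $f$ is also continuous, this cone contains a unit vector, by separation. We call $f$ *$(\beta,L)$-Hölder* if $|f(x)-f(y)|\le L\|x-y\|^\beta$ for all $x,y\in\mathbb R^n$. The next fact is due to Konnov [9].

**Lemma 2.1.** *Let $f$ be quasi-convex and $(\beta,L)$-Hölder, let $f(z)\le0<f(x)$, and let $g\in\partial^Qf(x)\cap\mathbb S$. Then $\langle g,x-z\rangle\ge(f(x)/L)^{1/\beta}$.*

*Proof.* If $0\le t<(f(x)/L)^{1/\beta}$, then $f(z+tg)\le Lt^\beta<f(x)$. Hence $\langle g,z+tg-x\rangle\le0$, that is, $t\le\langle g,x-z\rangle$. □

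### 2.2. Bregman distance

Throughout, $C$ has nonempty interior, and $\varphi$ is a lower semicontinuous, $\sigma$-strongly convex Legendre function with $\operatorname{int}C\subseteq\operatorname{dom}\varphi\subseteq C$. In particular, $\varphi$ is continuously differentiable on $\operatorname{int}C$, and $\|\nabla\varphi(y)\|\to\infty$ as $y$ tends to a boundary point of $C$. For $y\in\operatorname{int}C$, set
$$\mathscr D_\varphi(x,y):=\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle\ \ge\ \tfrac\sigma2\|x-y\|^2,\tag{2.1}$$
and $\mathscr D_\varphi(S,y):=\inf_{z\in S}\mathscr D_\varphi(z,y)$. For $u,y\in\operatorname{int}C$ and $x\in\operatorname{dom}\varphi$,
$$\mathscr D_\varphi(x,y)-\mathscr D_\varphi(u,y)=\mathscr D_\varphi(x,u)+\langle\nabla\varphi(u)-\nabla\varphi(y),x-u\rangle.\tag{2.2}$$

**Lemma 2.2.** *If $z\in\operatorname{int}C$ and $\{\mathscr D_\varphi(z,x_k)\}$ is bounded, then every cluster point of $\{x_k\}$ lies in $\operatorname{int}C$.*

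*Proof.* Take $\epsilon>0$ with $\mathbb B(z,\epsilon)\subseteq\operatorname{int}C$. For $e\in\mathbb S$, convexity gives
$$\epsilon\langle\nabla\varphi(x_k),e\rangle\le\varphi(z+\epsilon e)-\varphi(z)+\mathscr D_\varphi(z,x_k).$$
So $\{\nabla\varphi(x_k)\}$ is bounded, which excludes boundary cluster points. □

## 3. STOCHASTIC QUASI-SUBGRADIENT METHOD WITH LIFTED BREGMAN PROJECTION

### 3.1. Stochastic quasi-convex feasibility problem

Suppose that $V\cap\operatorname{int}C\ne\emptyset$. As in [7], the samples $I_1,I_2,\dots$ are independent and identically distributed nonempty subsets of $I$ with at most $M$ elements. All functions of the samples, including the selections made by the algorithm, are assumed measurable. The expected residual is
$$F(x):=\mathbb E\sum_{i\in I_1}f_i^+(x).$$
The following assumption is in force throughout.

**Assumption 3.1.** The set $S\cap\operatorname{dom}\varphi$ is nonempty. Each $f_i$ is quasi-convex and $(\beta_i,L_i)$-Hölder with $\beta_i\in(0,1]$ and $L_i>0$. Moreover, $\beta:=\inf_i\beta_i>0$ and $L:=\sup_iL_i<\infty$.

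We impose the Hölder condition on $\mathbb R^n$. Assumption 3.1 of [7] mentions only $C$, but the analysis there rests on [7, Lemma 2.1], which requires the condition on $\mathbb R^n$.

For a finite nonempty set $J\subseteq I$, define the *depth*
$$\delta(x,J):=\max_{i\in J}\big(f_i^+(x)/L_i\big)^{1/\beta_i}.$$
Suppose that $\delta_t:=\delta(x_t,I_t)>0$, that $i$ attains the maximum, and that $g_t\in\partial^Qf_i(x_t)\cap\mathbb S$. We call $(x_t,g_t,\delta_t)$ a *cut*, and we put
$$r_t(u):=\langle g_t,x_t-u\rangle-\delta_t/2.$$
Lemma 2.1 gives
$$r_t(z)\ge\delta_t/2\quad\text{for all }z\in S.\tag{3.1}$$

### 3.2. Stochastic quasi-subgradient method with lifted Bregman projection

Fix a *center* $y\in V\cap\operatorname{int}C$, a *width* $s\ge0$, and a finite *bundle* $\mathscr B$ of cuts, labelled by their indices $t$. The *level* $j(t)$ of a cut is the least integer $j\ge1$ with $\delta_t\ge2s\exp(-2^j)$. Set
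$$w_j:=\sigma s^24^{-j},\qquad h(P):=\tfrac12(\operatorname{tr}P^2-n)-\log\det P\quad(P\succ0).$$
The function $h$ is strictly convex and nonnegative, and it vanishes only at $\mathrm{Id}$. The *lifted Bregman projection* is the convex program
$$\begin{aligned}\min_{u\in V,\ P_j\succ0}\quad&\mathscr D_\varphi(u,y)+\sum_{j\ge1}w_jh(P_j)\\ \text{subject to}\quad&s\|P_{j(t)}g_t\|\le r_t(u)\quad\text{for all }t\in\mathscr B.\end{aligned}\tag{3.2}$$
Its constraints say that the ellipsoid $u+sP_j\mathbb B(0,1)$ satisfies every inequality $r_t\ge0$ of level $j$.

At a level containing no cut, the optimal matrix is $\mathrm{Id}$, so the program is finite-dimensional. If $s=0$, the matrices play no role and (3.2) is an ordinary Bregman projection. If $\mathscr B=\emptyset$, then $u=y$ and the optimal value is $0$.

**Lemma 3.1.** *Problem (3.2) has a unique solution (with the matrices omitted if $s=0$), and its component $u$ lies in $V\cap\operatorname{int}C$. There are multipliers $\mu_t\ge0$, equal to zero for inactive constraints, such that*
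$$\Big\langle\nabla\varphi(u)-\nabla\varphi(y)+\sum_{t\in\mathscr B}\mu_tg_t,\ u'-u\Big\rangle\ge0\quad\text{for all }u'\in V,\tag{3.3}$$
*and, if $s>0$,*
$$w_j(P_j-P_j^{-1})+\sum_{t:\,j(t)=j}\mu_ts\,\frac{P_jg_tg_t^\top+g_tg_t^\top P_j}{2\|P_jg_t\|}=0\quad\text{for all }j.\tag{3.4}$$

*Proof.* Take $z\in S$ and $u^0:=z+\alpha(y-z)$ with a small $\alpha>0$. Then $u^0\in V\cap\operatorname{int}C$, and $r_t(u^0)>\delta_t/4$ for all $t\in\mathscr B$ by (3.1). Together with $P_j=\frac12\exp(-2^j)\mathrm{Id}$ at the occupied levels, this is a strictly feasible point.

Extend $h$ by $+\infty$ outside the positive definite cone. The objective is lower semicontinuous, coercive and strictly convex, so a unique solution exists. If $u$ were a boundary point of $C$, the derivative of $\varphi$ at $u$ in the direction $u^0-u$ would be $-\infty$ [18, Lemma 26.2]. Moving toward the strictly feasible point would then lower the objective, so $u\in\operatorname{int}C$.

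Slater's condition provides Lagrange multipliers [18, Corollary 28.2.1]. Conditions (3.3) and (3.4) state that the solution minimizes the Lagrangian. □

**Algorithm 3.1.** Choose $x_1\in V\cap\operatorname{int}C$. The iterations are grouped into *cycles*, and the cycles into *phases* $m=0,1,2,\dots$. In phase $m$, for $l=0,1,\dots,m$ in turn, run $\lceil2^{m-l}/(l+1)^2\rceil$ cycles of horizon $2^l$.

A cycle of horizon $T$ sets $y$ equal to the current iterate, $s:=0$ and $\mathscr B:=\emptyset$. It draws $\tau$ uniformly from $\{1,\dots,T\}$, independently of everything else, and performs $\tau$ iterations. Iteration $k$ is as follows.

1. Draw $I_k$ and compute $\delta_k:=\delta(x_k,I_k)$. If $\delta_k=0$, set $x_{k+1}:=x_k$ and end the iteration.
2. Add the cut $(x_k,g_k,\delta_k)$ to $\mathscr B$ and solve (3.2). Let $x_{k+1}$ be the component $u$ of the solution, and let $\Theta$ be the optimal value.
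3. If $\Theta>8n\sigma s^2$, set $y:=x_{k+1}$, $s:=\sqrt{\Theta/(2n\sigma)}$ and $\mathscr B:=\emptyset$.

**Remark 3.1.** (i) At the start of iteration $k$, the point $x_k$ is the component $u$ of the solution of (3.2) for the current $(y,s,\mathscr B)$.

(ii) The algorithm uses the constants $(\beta_i,L_i)$ and $\sigma$, as does the method of [7]. It uses no information about an error bound. A cycle of horizon 1 is one Bregman projection onto the intersection of $V$ with a half-space.

(iii) Let $k_m$ be the index of the iterate at which phase $m$ starts, so $k_0=1$. Phase $m$ has at most $2^m\pi^2/6+2^{m+1}<2^{m+2}$ iterations, and therefore $k_m<2^{m+2}$. For every $k\ge1$, the deterministic integer $m:=(\lfloor\log_2k\rfloor-2)^+$ thus satisfies
$$k_m\le k\quad\text{and}\quad k/8<2^m\le k.\tag{3.5}$$

## 4. CONVERGENCE ANALYSIS

We use the notation
$$d(x):=\sqrt{2\mathscr D_\varphi(S,x)/\sigma},\qquad R:=d(x_1),\qquad\rho(T):=\frac{\min\{n,T\}^{1-\beta/2}}T,\qquad K:=\frac{6200}{\beta^3}.$$
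By (2.1), $\mathrm{dist}(x,S)\le d(x)$.

### 4.1. Basic inequality

The first lemma shows that a new cut raises the optimal value of (3.2) by an amount proportional to the weight of its level, whatever the dimension.

**Lemma 4.1.** *Let $(u,\{P_j\})$ solve (3.2) with value $\Theta$. Let $(u',\{P'_j\})$ be feasible with finite objective value $\Theta'$, where $P'_j=\mathrm{Id}$ for all but finitely many $j$.*

(i) *$\Theta'-\Theta\ge\mathscr D_\varphi(u',u)$.*

(ii) *If $s>0$ and $s\|P'_jg\|\le\langle g,u-u'\rangle$ for some $j$ and some $g\in\mathbb S$, then $\Theta'-\Theta\ge w_j/48$.*

*Proof.* By (2.2) and (3.3),
$$\mathscr D_\varphi(u',y)-\mathscr D_\varphi(u,y)\ge\mathscr D_\varphi(u',u)-\sum_t\mu_t\langle g_t,u'-u\rangle.\tag{4.1}$$
If $s=0$ and $\mu_t>0$, then $r_t(u)=0\le r_t(u')$, so $\langle g_t,u'-u\rangle\le0$. This proves (i) for $s=0$.

Let $s>0$. Fix a level $j$ and write $P,P'$ for $P_j,P'_j$. In what follows, $t$ ranges over the cuts of this level with $\mu_t>0$. Put
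$$a_t:=\frac{Pg_t}{\|Pg_t\|},\qquad\lambda_t:=\frac{\mu_ts\|Pg_t\|}{w_j},\qquad Z:=\sum_t\frac{\lambda_tg_tg_t^\top}{\|Pg_t\|^2}.$$
Equation (3.4) reads $PZ+ZP=2(P^{-1}-P)$. Since $P\succ0$, its only solution is $Z=P^{-2}-\mathrm{Id}$. Hence
$$\sum_t\lambda_ta_ta_t^\top+P^2=\mathrm{Id}.\tag{4.2}$$
In particular, $P$ has operator norm at most 1.

Define
$$A:=(P^{-1}P'^2P^{-1})^{1/2},\qquad Y:=A-\mathrm{Id},\qquad v:=P^{-1}(u'-u)/s.$$
Then $\|APx\|=\|P'x\|$ for all $x$. Since $r_t(u)=s\|Pg_t\|$, we have $r_t(u')=s\|Pg_t\|(1-\langle a_t,v\rangle)$. Feasibility of $(u',P')$ therefore gives $\|Aa_t\|\le1-\langle a_t,v\rangle$. As $a_t^\top Aa_t\le\|Aa_t\|$, it follows that
$$-\langle a_t,v\rangle=a_t^\top Ya_t+\epsilon_t\quad\text{with }\epsilon_t\ge0.\tag{4.3}$$

Next, $\mu_t\langle g_t,u'-u\rangle=w_j\lambda_t\langle a_t,v\rangle$. So (4.1) yields
$$\Theta'-\Theta\ge\mathscr D_\varphi(u',u)+\sum_jw_jG_j,\qquad G_j:=h(P')-h(P)-\sum_t\lambda_t\langle a_t,v\rangle.\tag{4.4}$$
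We have $h(P')-h(P)=\operatorname{tr}\big(P^2(Y+\tfrac12Y^2)\big)-\log\det A$. Using (4.2) and (4.3), we obtain
$$G_j=(\operatorname{tr}Y-\log\det A)+\tfrac12\|YP\|_F^2+\sum_t\lambda_t\epsilon_t.\tag{4.5}$$
Each of the three terms is nonnegative, which proves (i).

For (ii), put $e:=Pg/\|Pg\|$. The hypothesis becomes $\|Ae\|\le-\langle e,v\rangle$, so $1-\|Y\|_F\le-\langle e,v\rangle$. On the other hand, (4.2) and (4.3) give
$$-\langle e,v\rangle=\sum_t\lambda_t\langle a_t,e\rangle\,a_t^\top Ya_t+\sum_t\lambda_t\langle a_t,e\rangle\epsilon_t-\frac{\langle e,P(u'-u)\rangle}s.$$
By the Cauchy–Schwarz inequality and (4.2), the first sum is at most
$$\Big(\sum_t\lambda_t\langle a_t,e\rangle^2\Big)^{1/2}\Big(\sum_t\lambda_t\|Ya_t\|^2\Big)^{1/2}\le\|Y\|_F.$$
The second sum is at most $G_j$, by (4.5). Therefore
$$1\le2\|Y\|_F+G_j+\|u'-u\|/s.\tag{4.6}$$

If $G_j\ge1/48$, then (ii) follows from (4.4). Otherwise, (4.5) shows that every eigenvalue $\alpha$ of $A$ satisfies $\alpha-1-\log\alpha<1/48$, and so $\alpha<3/2$. On $(0,3/2]$ we have $\alpha-1-\log\alpha\ge(\alpha-1)^2/3$. Hence $\|Y\|_F^2\le3G_j<1/16$, and (4.6) gives $\|u'-u\|>s/3$. By (i) and (2.1), $\Theta'-\Theta\ge\sigma s^2/18\ge w_j/48$. □

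The next lemma is the basic inequality of Algorithm 3.1. It holds for every realization of the samples.

**Lemma 4.2.** *Consider a cycle that starts at $y_0$ and is run for any finite number of iterations.*

(i) *Every point $x$ that it generates satisfies $\mathscr D_\varphi(z,x)\le\mathscr D_\varphi(z,y_0)$ for all $z\in S$.*

(ii) *If $k$ is its first iteration, then $d(x_{k+1})^2\le d(x_k)^2-\delta_k^2/4$.*

(iii) *For every set $J$ of its iterations,*
$$\sum_{k\in J}\delta_k^\beta\le K\min\{n,|J|\}^{1-\beta/2}\,d(y_0)^\beta.$$

*Proof.* The updates in Step 3 divide the cycle into *stages* $q=0,1,\dots$ with centers $y_q$ and widths $s_q$, where $s_0=0$. A cut that triggers Step 3 is called *closing*. Let $\Theta_q$ be the last optimal value in stage $q$, with $\Theta_q=0$ if the stage has no cut. If stage $q$ is closed, then
$$n\sigma s_{q+1}^2=\Theta_q/2\quad\text{and}\quad s_{q+1}>2s_q.$$

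Let $\Delta_k$ be the increase of the optimal value caused by a cut $k$ in a stage of width $s$. The new solution is feasible for the previous subproblem, and it satisfies
$$s\|P'_{j(k)}g_k\|+\delta_k/2\le\langle g_k,x_k-x_{k+1}\rangle.$$
In particular, $\|x_{k+1}-x_k\|\ge\delta_k/2$. By Remark 3.1(i) and Lemma 4.1,
$$\Delta_k\ge\sigma\max\big\{\delta_k^2/8,\ s^24^{-j(k)}/48\big\}.\tag{4.7}$$

Fix $z\in S\cap\operatorname{dom}\varphi$; for other $z\in S$, assertion (i) is trivial. Put $\Phi_q:=\mathscr D_\varphi(z,y_q)+n\sigma s_q^2$. By (3.1), the point $z$ is feasible for every subproblem of stage $q$, together with $P_j=\exp(-2^j)\mathrm{Id}$ at the occupied levels. Since $h(\exp(-2^j)\mathrm{Id})\le n2^j$, its objective value is at most $\Phi_q$. By Lemma 4.1(i), every subproblem of stage $q$, with solution $x$ and value $\Theta$, satisfies
$$\mathscr D_\varphi(z,x)+\Theta\le\Phi_q.\tag{4.8}$$
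For a closed stage, this gives $\Phi_{q+1}\le\Phi_q-\Theta_q/2$. Since $\Phi_0=\mathscr D_\varphi(z,y_0)$, assertion (i) follows. Assertion (ii) follows from (4.7) and (4.8) with $q=0$, on taking the infimum over $z$.

The same inequalities give $\sum_q\Theta_q\le2\Phi_0$ and $n\sigma s_q^2\le\Phi_0$. Taking the infimum over $z$, we get
$$\sum_q\Theta_q\le\sigma d(y_0)^2\quad\text{and}\quad s_q\le d(y_0)/\sqrt n.\tag{4.9}$$
By (4.7) and (4.9), $\sum_k\delta_k^2\le8d(y_0)^2$. Hölder's inequality then yields
$$\sum_{k\in J}\delta_k^\beta\le3|J|^{1-\beta/2}d(y_0)^\beta.$$

It remains to prove the bound with $n$ in place of $|J|$. We claim that in a stage of width $s>0$ every cut satisfies
$$(\delta_k/s)^\beta\le384\beta^{-2}\,\Delta_k/(\sigma s^2).\tag{4.10}$$
If $j(k)=1$, then (4.7) gives $(\delta_k/s)^\beta\le\max\{1,(\delta_k/s)^2\}\le192\Delta_k/(\sigma s^2)$. If $j:=j(k)\ge2$, then $\delta_k/s<2\exp(-2^{j-1})$. Since $e^{-t}\le t^{-2}$ for $t>0$,
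$$(\delta_k/s)^\beta\le2\exp(-\beta2^{j-1})\le8\beta^{-2}4^{-j},$$
and (4.10) again follows from (4.7).

Any cut in stage $0$ is closing. In a stage $q\ge1$, the increments $\Delta_k$ of the non-closing cuts add up to at most $8n\sigma s_q^2$. By (4.10), these cuts contribute at most $3072\beta^{-2}ns_q^\beta$ to $\sum_k\delta_k^\beta$. A closing cut of stage $q$ has $\delta_k^2\le8\Theta_q/\sigma=16ns_{q+1}^2$, so it contributes at most $4ns_{q+1}^\beta$.

Finally, the widths at least double, and $1-2^{-\beta}\ge\beta/2$. So (4.9) gives $\sum_qs_q^\beta\le2\beta^{-1}n^{-\beta/2}d(y_0)^\beta$. Altogether,
$$\sum_k\delta_k^\beta\le6152\,\beta^{-3}n^{1-\beta/2}d(y_0)^\beta.\qquad\square$$

To pass to expectations, define
$$H(x):=\mathbb E\,\delta(x,I_1)^\beta.$$

**Lemma 4.3.** *Let a cycle of horizon $T$ start at $y_0$ and end at $y^+$, and let $\mathscr G$ be the $\sigma$-field generated by the history before this cycle. Then*
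$$\mathbb E\{H(y^+)\mid\mathscr G\}\le K\rho(T)\,d(y_0)^\beta.$$

*Proof.* For the analysis, continue the cycle for $T+1$ iterations with fresh samples, ignoring $\tau$. Let $u_0=y_0,u_1,\dots,u_T$ be the points at which samples are drawn, and let $\hat\delta_t$ be the depth observed at $u_t$. Then $y^+=u_\tau$, and given $\mathscr G$ the length $\tau$ is independent of these points. The sample drawn at $u_t$ is independent of $u_t$ and $\mathscr G$. Hence
$$\mathbb E\{H(y^+)\mid\mathscr G\}=\frac1T\sum_{t=1}^T\mathbb E\{H(u_t)\mid\mathscr G\}=\frac1T\,\mathbb E\Big\{\sum_{t=1}^T\hat\delta_t^\beta\ \Big|\ \mathscr G\Big\}.$$
Now apply Lemma 4.2(iii). □

By Lemma 4.2(i), every iterate satisfies $d(x_k)\le R$. Every iterate also lies in the fixed ball $\mathbb B(0,r)$, where $r:=\|z_1\|+\sqrt{2\mathscr D_\varphi(z_1,x_1)/\sigma}$ for a chosen $z_1\in S\cap\operatorname{dom}\varphi$. Lemma 2.1 shows that depths at $x_k$ are at most $\mathrm{dist}(x_k,S)\le R$. Since $\beta\le\beta_i\le1$, it follows that
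$$H(x_k)\le d(x_k)^\beta\quad\text{and}\quad F(x_k)\le\bar L\,H(x_k),\qquad\bar L:=ML\max\{1,R\}^{1-\beta}.\tag{4.11}$$

The next assumption is the error bound of [7, Definition 4.1], required only on $\operatorname{int}C$ and without the restriction $p\ge\frac12$.

**Assumption 4.1.** There is $p>0$ with the following property. For every ball $\mathbb B(0,r')$ meeting $S$, there is $\eta(r')>0$ such that
$$\mathscr D_\varphi^p(S,x)\le\eta(r')F(x)\quad\text{for all }x\in V\cap\operatorname{int}C\cap\mathbb B(0,r').$$

Under this assumption, put $\chi:=(2/\sigma)^p\eta(r)\bar L$. Then (4.11) gives
$$d(x_k)^{2p}\le\chi H(x_k)\quad\text{for all }k.\tag{4.12}$$

### 4.2. Global convergence theorem

**Theorem 4.1.** *Suppose that Assumption 3.1 holds, and let $\{x_k\}$ be generated by Algorithm 3.1. Then*
$$\mathbb EF(x_{k_{m+1}})\le K\bar LR^\beta\rho(2^m)\quad\text{for all }m\ge0.\tag{4.13}$$
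*Moreover, $\{x_k\}$ converges with probability 1 to a point $x^*\in S$ under either of the following conditions:*

(a) *$S\cap\operatorname{int}C\ne\emptyset$, and $F(x)>0$ for every $x\in(C\cap V)\setminus S$;*

(b) *Assumption 4.1 holds.*

*Proof.* The last cycle of phase $m$ has horizon $2^m$. By Lemma 4.3, $\mathbb EH(x_{k_{m+1}})\le KR^\beta\rho(2^m)$, and (4.11) gives (4.13). Since $\sum_m\rho(2^m)<\infty$, both $H(x_{k_m})$ and $F(x_{k_m})$ tend to $0$ with probability 1. Fix such a realization.

Each $x_{k_m}$ starts a cycle, so Lemma 4.2(i) and (2.1) give
$$\tfrac\sigma2\|x_k-z\|^2\le\mathscr D_\varphi(z,x_k)\le\mathscr D_\varphi(z,x_{k_m})\quad\text{for all }z\in S\text{ and }k\ge k_m.\tag{4.14}$$

(a) Let $x^*\in C\cap V$ be a cluster point of the bounded sequence $\{x_{k_m}\}$. By Fatou's lemma, $F$ is lower semicontinuous. Hence $F(x^*)=0$ and $x^*\in S$. By (4.14) and Lemma 2.2, $x^*\in\operatorname{int}C$. Therefore $\mathscr D_\varphi(x^*,x_{k_m})\to0$ along a subsequence, and (4.14) with $z=x^*$ shows that $x_k\to x^*$.

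(b) By (4.12), $d(x_{k_m})\to0$. By (4.14), the set $\{x_k:k\ge k_m\}$ has diameter at most $2d(x_{k_m})$. So $\{x_k\}$ converges, and its limit lies in the closed set $S$. □

The diameter bound in this proof also shows that
$$\|x_k-x^*\|\le2d(x_{k_m})\le2R\quad\text{for all }k\ge k_m.\tag{4.15}$$

**Remark 4.1.** Part (b) is the counterpart of [7, Theorem 4.2]. Part (a) dispenses with the error bound, whose use is noted as a drawback in [7, Remark 4.2]. The condition on $F$ only says that sampling can detect every infeasible point. The compactness argument in (a) is standard; see [10] for exact projections onto convex sets.

### 4.3. Convergence rate analysis

**Theorem 4.2.** *Suppose that Assumptions 3.1 and 4.1 hold. Let $\{x_k\}$ be generated by Algorithm 3.1, and let $x^*\in S$ be its limit.*

(i) *If $2p=\beta$, then for all $k\ge1$,*
$$\mathbb E\|x_k-x^*\|^2\le8R^2e^{-k/N},$$
*where $N:=\min\{32\chi^{2/\beta},\ 12Q\log_2^2(2Q)\}$ and $Q:=4K\max\{\chi,1\}\,n^{1-\beta/2}$.*

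(ii) *If $\kappa:=2p-\beta>0$, then for all $k\ge1$,*
$$\big(\mathbb E\|x_k-x^*\|^{2p}\big)^{\frac1{2p}}\le2^{1+2p/\kappa^2}\Big(\frac{8K\chi\min\{n,k\}^{1-\beta/2}}k\Big)^{1/\kappa}.\tag{4.16}$$
*Moreover, $\|x_k-x^*\|=o\big(k^{-1/\kappa}(\log k)^{1/p}\big)$ with probability 1.*

*Proof.* If $R=0$, then $x_1\in S$ and the sequence is constant. So let $R>0$, and put $\theta:=\beta/(2p)\in(0,1]$. By (4.11) and (4.12) at $x_1$,
$$R^{2p-\beta}\le\chi.\tag{4.17}$$
By Lemma 4.3, (4.12) and Jensen's inequality, a cycle of horizon $T$ from $y_0$ to $y^+$ satisfies
$$\mathbb E\,d(y^+)^{2p}\le K\chi\rho(T)\big(\mathbb E\,d(y_0)^{2p}\big)^\theta.\tag{4.18}$$
Also, no cycle increases $d$. Given $k$, let $m$ be as in (3.5).

(i) Here (4.17) gives $\chi\ge1$. Consider a cycle of horizon 1 from $y_0$. By Jensen's inequality and (4.12), the conditional second moment of its depth is at least $H(y_0)^{2/\beta}\ge\chi^{-2/\beta}d(y_0)^2$. By Lemma 4.2(ii), this cycle multiplies $\mathbb E\,d^2$ by at most $\exp(-\frac14\chi^{-2/\beta})$. There are $2^m-1\ge k/8-1$ such cycles before phase $m$. With (4.15), we obtain
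$$\mathbb E\|x_k-x^*\|^2\le4e^{1/4}R^2\exp\big(-k/(32\chi^{2/\beta})\big).$$

Next, let $l$ be the least integer with $2^l\ge Q/2$, so that $2^l<Q$. By (4.18), each cycle of horizon $2^l$ at least halves $\mathbb E\,d^\beta$. The number of these cycles before phase $m$ is at least
$$\frac{2^{m-l}-1}{(l+1)^2}\ge\frac k{8Q\log_2^2(2Q)}-1.$$
We have $d^2\le R^{2-\beta}d^\beta$ at every iterate, and $(\log2)/8>1/12$. So (4.15) gives
$$\mathbb E\|x_k-x^*\|^2\le8R^2\exp\big(-k/(12Q\log_2^2(2Q))\big).$$
The two estimates prove (i).

(ii) For $\ell\ge0$, put $a_\ell:=\mathbb E\,d(x_{k_\ell})^{2p}$ and $b_\ell:=K\chi\rho(2^\ell)$. Applying (4.18) to the last cycle of phase $\ell$ gives $a_{\ell+1}\le b_\ell a_\ell^\theta$. Note also that $b_\ell\le2b_{\ell+1}$. We claim that
$$a_\ell\le\Gamma\,b_\ell^{1/(1-\theta)},\qquad\Gamma:=2^{1/(1-\theta)^2}.\tag{4.19}$$
For $\ell=0$, this follows from (4.17), because $a_0^{1-\theta}=R^\kappa\le\chi\le b_0$. If it holds for $\ell$, then
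$$a_{\ell+1}\le\Gamma^\theta b_\ell^{1/(1-\theta)}\le\Gamma^\theta2^{1/(1-\theta)}b_{\ell+1}^{1/(1-\theta)}=\Gamma\,b_{\ell+1}^{1/(1-\theta)}.$$
This proves (4.19). Now $2p(1-\theta)=\kappa$, and $\rho(2^m)\le8\rho(k)$ by (3.5). Thus (4.15) and (4.19) yield (4.16).

Finally, (4.19) shows that $\sum_{\ell\ge1}\ell^{-2}2^{2p\ell/\kappa}d(x_{k_\ell})^{2p}$ has finite expectation. Its terms therefore tend to $0$ with probability 1. The almost sure rate follows from (3.5) and (4.15). □

**Remark 4.2.** (i) For $p\ge\frac12$, the range considered in [7], the left side of (4.16) dominates $\mathbb E\,\mathrm{dist}(x_k,S)$. For $k\le n$, the right side has the order (1.2), with a constant that does not involve $n$. For $k>n$, it has the order $(n^{1-\beta/2}/k)^{1/\kappa}$. For example, the rate $k^{-1/2}$ of [7] becomes $\sqrt n/k$ when $\beta=p=1$, and $n^{3/2}/k^2$ when $\beta=p=\frac12$.

(ii) When $2p=\beta$, the contraction factor in [7] corresponds to $N$ of order $\eta^{2/\beta}$, where $\eta=\eta(r)$. Theorem 4.2(i) retains this order. For fixed $n$ and large $\eta$, it lowers the order to $\eta\log^2\eta$. We do not claim that this value of $N$ is optimal.

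### 4.4. Optimality of the sublinear rate

Let $\mathfrak P(n,\beta,p,\chi)$ be the class of SQFPs that satisfy Assumption 3.1 with
$$C=\mathbb R^n,\quad\varphi=\tfrac12\|\cdot\|^2,\quad0\in V\subseteq\mathbb B(0,1),\quad M=1,\quad\beta_i=\beta,\quad L_i=1,$$
and for which $\mathrm{dist}(x,S)^{2p}\le\chi F(x)$ on $V$. For $x_1=0$ we have $R\le1$, and Theorem 4.2 applies with this same $\chi$.

An *estimator* is any possibly randomized measurable function of $V$ and the first $k$ sampled constraint functions. It may inspect these functions everywhere and use unlimited computation. The construction below uses samples that are only rarely informative, a device familiar from lower bounds for interpolation problems [4].

**Theorem 4.3.** *Let $\kappa:=2p-\beta>0$, $\chi\ge6\cdot2^\kappa$ and $q:=\min\{1,2p\}$. There are constants $c_1,c_2>0$, depending only on $p$ and $\beta$, such that for all $n,k\ge1$,*
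$$c_1\min\{1,(\chi\rho(k))^{1/\kappa}\}\le\inf_{\hat x}\ \sup_{\mathfrak P(n,\beta,p,\chi)}\big(\mathbb E\,\mathrm{dist}(\hat x,S)^q\big)^{1/q}\le c_2\min\{1,(\chi\rho(k))^{1/\kappa}\},$$
*where the infimum is over all estimators. Algorithm 3.1 with $x_1=0$ achieves the upper bound.*

*Proof.* The upper bound follows from (4.16) and $\mathrm{dist}(x_k,S)\le R\le1$.

For the lower bound, put
$$\nu:=\min\{n,k\},\qquad\alpha:=\frac\nu{2k}\le\frac12,\qquad\epsilon:=\min\Big\{1,\ \tfrac13\big(\chi\rho(k)/6\big)^{1/\kappa}\Big\}.$$
Let $U\subseteq\mathbb R^n$ be a fixed subspace of dimension $\nu$, and let $V:=U\cap\mathbb B(0,1)$. For $\zeta\in U$ with $\|\zeta\|=\epsilon$, consider the constraints
$$f_0(x):=\big((\|x\|-\epsilon)^+\big)^\beta,\qquad f_a(x):=|\langle a,x-\zeta\rangle|^\beta\quad(a\in U\cap\mathbb S).$$
They are quasi-convex and $(\beta,1)$-Hölder, and $S=\{\zeta\}$. With probability $1-\alpha$ we sample $f_0$. Otherwise we sample $f_a$, with $a$ uniform on $U\cap\mathbb S$.

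We first verify the error bound. For a unit vector $e\in U$, the variable $\xi:=\langle a,e\rangle$ has $\mathbb E\xi^2=1/\nu$ and $\mathbb E\xi^4\le3/\nu^2$. Hölder's inequality gives
$$\mathbb E|\xi|^\beta\ge(\mathbb E\xi^2)^{2-\beta/2}(\mathbb E\xi^4)^{\beta/2-1}\ge\nu^{-\beta/2}/3.$$
Let $x\in V$ and $t:=\|x-\zeta\|\le2$. If $t\le3\epsilon$, then
$$F(x)\ge\tfrac13\alpha\nu^{-\beta/2}t^\beta=\tfrac16\rho(k)t^\beta\ge\tfrac16\rho(k)(3\epsilon)^{-\kappa}t^{2p}\ge t^{2p}/\chi.$$
If $t>3\epsilon$, then $\|x\|-\epsilon\ge t/3$, and
$$F(x)\ge\tfrac12(t/3)^\beta\ge t^{2p}/(6\cdot2^\kappa)\ge t^{2p}/\chi.$$
So each of these problems belongs to $\mathfrak P(n,\beta,p,\chi)$.

Now draw $\zeta$ uniformly from the sphere of radius $\epsilon$ in $U$, independently of the sampled indices. Let $\zeta^\perp$ be its component orthogonal to all vectors $a$ sampled in the first $k$ draws. The expected number of these vectors is $k\alpha=\nu/2$, so $\mathbb E\|\zeta^\perp\|^2\ge\epsilon^2/2$.

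Given the indices, the reflected point $\zeta':=\zeta-2\zeta^\perp$ has the same distribution as $\zeta$, and it produces the same sampled functions. Any $\hat x$ is at distance at least $\|\zeta^\perp\|$ from one of $\zeta$ and $\zeta'$. Hence
$$\mathbb E\|\hat x-\zeta\|^q=\tfrac12\mathbb E\big(\|\hat x-\zeta\|^q+\|\hat x-\zeta'\|^q\big)\ge\tfrac12\mathbb E\|\zeta^\perp\|^q\ge\tfrac12\epsilon^{q-2}\,\mathbb E\|\zeta^\perp\|^2\ge\tfrac14\epsilon^q.$$
The supremum over $\zeta$ is at least this average, which proves the lower bound. □

Finally, we show that the gain over (1.2) cannot come from a better analysis of the earlier method. For $C=V=\mathbb R^n$, the Euclidean kernel and $I_k=\{i_k\}$, Algorithm 3.1 of [7] reads
$$x_{k+1}=x_k-v_k\,\delta(x_k,I_k)\,g_k,\qquad v_k\in(0,1),\quad g_k\in\partial^Qf_{i_k}(x_k)\cap\mathbb S.\tag{4.20}$$
The example is of the tangential kind used for cyclic projections in [1].

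**Proposition 4.1.** *Let $\beta\in(0,1]$ and $2p>\beta$. There are an SQFP in $\mathbb R^2$ with two constraints that satisfies Assumptions 3.1 and 4.1, an initial point, and a constant $c>0$, such that every realization of (4.20) obeys*
$$\mathrm{dist}(x_k,S)\ge c\,k^{-\frac\beta{2(2p-\beta)}}\quad\text{for all }k\ge1.$$

*Proof.* Put $\gamma:=2p/\beta>1$ and $Q_\pm:=\{(a,b):\pm b\ge|a|^\gamma\}$. Let $f_\pm:=\mathrm{dist}(\cdot,Q_\pm)^\beta$, each sampled with probability $\frac12$. These functions are quasi-convex and $(\beta,1)$-Hölder, and $S=\{0\}$.

Let $D:=\max_\pm\mathrm{dist}(x,Q_\pm)$, so that $D\le\|x\|$. The projections of $x$ onto $Q_+$ and $Q_-$ are at most $2D$ apart. So the second coordinate of the projection onto $Q_+$ lies in $[0,2D]$, and $\|x\|\le3D+(2D)^{1/\gamma}$. On bounded sets, this gives $\|x\|^{2p}=O(D^\beta)=O(F(x))$, which is Assumption 4.1.

Let $\Pi$ be the Euclidean projection onto the sampled set. If $x$ lies outside that set, the strict sublevel set at $x$ contains the open ball with center $\Pi x$ and radius $\|x-\Pi x\|$. So the only unit quasi-subgradient points along $x-\Pi x$. Thus (4.20) becomes $x_{k+1}=x_k-v_k(x_k-\Pi x_k)$.

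Start at $(a_1,0)$ with $a_1>0$ and $2\gamma a_1^{\gamma-1}\le1$. We claim that $x_k=(a_k,b_k)$ always satisfies
$$0<a_k\le a_1,\qquad|b_k|\le a_k^\gamma,\qquad a_{k+1}\ge a_k-2\gamma a_k^{2\gamma-1}.$$
Assume the first two relations at step $k$. By symmetry, it suffices to consider a sample of $Q_+$ with $x_k\notin Q_+$. Then $\Pi x_k=(t,t^\gamma)$ with $0<t<a_k$, and
$$x_k-\Pi x_k=\lambda(\gamma t^{\gamma-1},-1),\qquad0<\lambda=t^\gamma-b_k\le2a_k^\gamma.$$
This gives $t<a_{k+1}<a_k$, the third relation, and $b_{k+1}\le t^\gamma\le a_{k+1}^\gamma$. By convexity of $a\mapsto a^\gamma$,
$$a_{k+1}^\gamma+b_{k+1}\ge a_k^\gamma+b_k+v_k\lambda\big(1-\gamma^2a_k^{2\gamma-2}\big)\ge0.$$
The claim follows by induction.

Put $\omega:=2\gamma-2$. Since $2\gamma a_k^\omega\le\frac12$, we have
$$a_{k+1}^{-\omega}\le a_k^{-\omega}(1-2\gamma a_k^\omega)^{-\omega}\le a_k^{-\omega}+4\gamma(2^\omega-1).$$
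Hence $\|x_k\|\ge a_k\ge ck^{-1/\omega}$ for some $c>0$, and $1/\omega=\beta/(2(2p-\beta))$. □
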